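\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\bl}{\bar\ell}
\newcommand{\bq}{\bar q}
\newcommand{\by}{\bar y}
\newcommand{\bz}{\bar z}
\newcommand{\bw}{\bar w}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp smoothness threshold for pointwise strong stationarity in the control of a rate independent system with history variable}
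\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth the degradation function $\kappa$ of a scalar rate independent fatigue model must be for optimal loads to satisfy the pointwise strong stationarity system formally derived by Betz. The loads start at zero, are otherwise unconstrained, and are penalized in $H^1$. Given a concave modulus of continuity $\omega$, all local minimizers of all such problems with $\kappa\in C^{1,\omega}$ are strongly stationary if and only if $\int_0^1(h\,\omega(h))^{-1/2}\,dh=\infty$. For $\omega(h)=h\log^p(1/h)$ this means $p\le2$. Whenever the integral converges, we construct a nonincreasing $\kappa$ and a tracking problem with a unique global minimizer. The minimizer and its unique multiplier are of class $C^\infty$, yet the multiplier has the wrong sign on a biactive set of nearly full measure. For smooth $\kappa$, the same construction gives a critical point of the reduced objective that is not strongly stationary. The sign condition therefore cannot be deduced from B-stationarity, even where it is necessary for optimality.
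\end{abstract}

\noindent\textbf{Key words.} rate independence, history dependence, optimal control, strong stationarity, biactive set, modulus of continuity, counterexample

\smallskip
\noindent\textbf{AMS subject classifications.} 49K21, 49J40, 34C55, 26A15

\section{Introduction}\label{sec:intro}
We study the range of validity of optimality conditions for the control of the evolution
\begin{equation}\label{eq:state}
-\partial_q\mathcal E(t,q(t))\in\partial_{\dot q}\mathcal R(\HH(q)(t),\dot q(t))\quad\text{a.e. in }(0,T),\qquad q(0)=0 .
\end{equation}
Its energy, dissipation and history operator are
\[
\mathcal E(t,q)=\frac\alpha2q^2-\ell(t)q,\qquad
\mathcal R(\zeta,\eta)=\begin{cases}\kappa(\zeta)\eta,&\eta\ge0,\\ \infty,&\eta<0,\end{cases}\qquad
\HH(q)(t)=y_0+\int_0^tq(s)\,ds,
\]
with $\alpha>0$ and $y_0\in\R$. One may think of $q$ as a damage variable, of $\ell$ as a load, and of $\kappa(\HH(q))$ as a toughness that is degraded by fatigue \cite{aco,ris}. Written out, \eqref{eq:state} is the complementarity system
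\begin{equation}\label{eq:compl}
\dot q\ge0,\qquad z:=\ell-\alpha q-\kappa(\HH(q))\le0,\qquad \dot q\,z=0\quad\text{a.e. in }(0,T),\qquad q(0)=0.
\end{equation}
Following Betz \cite{betz}, we consider the problem
\begin{equation}\label{P}\tag{P}
\left.\begin{aligned}
\min\quad&j(q)+\tfrac12|q(T)-q_d|^2+\tfrac12\|\ell\|_{H^1}^2\\
\text{s.t.}\quad&\ell,q\in H^1(0,T),\quad \ell(0)=0,\quad q\text{ solves \eqref{eq:state}},
\end{aligned}\quad\right\}
\end{equation}
where $j$ is continuously differentiable on $L^2(0,T)$ and $q_d\ge0$. The state in \cite{betz} takes values in $\R^n$. Its components are decoupled, and our necessary conditions carry over to that setting (Remark \ref{rem:betz}).

For $\kappa\in C^2$ with $\kappa'\in W^{1,2}(\R)$, a vanishing viscosity argument in \cite[Thm.~3.8]{betz} provides an adjoint state $\xi$ and a multiplier $\lambda$. A formal Lagrange calculus \cite[Sec.~4]{betz}, of the kind used earlier in \cite[Sec.~2]{sww}, predicts in addition that
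\begin{equation}\label{eq:formal}
\dot q(t)=0,\ z(t)=0\quad\Longrightarrow\quad\xi(t)\ge0,\ \lambda(t)\ge0 .
\end{equation}
With this condition on the \emph{biactive set}, the system is called \emph{strongly stationary}, as in \cite{ss}. We use the term in this pointwise sense throughout. In \cite{betz}, \eqref{eq:formal} is obtained when $q(T)\ge q_d$ and $\kappa$ and $j$ are affine (the proof there takes $\kappa'=0$ and $j'=0$). The other cases are left open.

One might expect \eqref{eq:formal} to hold for every $\kappa\in C^1$. The optimality system contains only first derivatives, its multipliers are unique, and there are no control bounds. In finite dimensions, $C^1$ data and linearly independent constraint gradients do give strong stationarity \cite{ss}. Strong stationarity also holds for viscous versions of the model \cite{aos,betz}.

Our main result is that this expectation is false, and we locate the exact point at which it fails. Let $\omega$ be a concave modulus of continuity. \emph{Strong stationarity is necessary for local optimality in all problems \eqref{P} with $\kappa\in C^{1,\omega}$ if and only if}
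\begin{equation}\label{eq:div}
\int_0^1\frac{dh}{\sqrt{h\,\omega(h)}}=\infty .
\end{equation}
Thus the modulus $h\log^2(1/h)$ for $\kappa'$ is sufficient. The moduli $h\log^p(1/h)$ with $p>2$ and $h^\beta$ with $\beta<1$ are not. In the counterexample, the optimal load is raised smoothly and then held constant, and $\kappa$ is positive and nonincreasing. The load is the unique global minimizer of a tracking problem. Nevertheless, $\lambda$ equals a negative constant on a biactive set whose measure is as close to $T$ as we wish. The weaker property of M-stationarity holds for every Lipschitz continuous $\kappa\in C^1$.

The threshold can be explained as follows. A strictly increasing state may have derivative zero on a Cantor set of positive measure. Suppose that $\lambda<0$ there. Lowering the load by a small multiple of $h^2$ on an interval of length $h$ then reduces the control cost. If the state grows by only $o(h^2)$ on that interval, it hardly reacts. Condition \eqref{eq:div} forces many such intervals to exist. If \eqref{eq:div} fails, fatigue alone can make the state grow by much more than $h^2$ on every short interval, and then unloading does not pay.

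Apart from \cite{betz}, the closest earlier work is that of Brokate and Christof \cite{bc}. For the scalar stop operator, without history, they derive a system with an adjoint state of bounded variation that is equivalent to B-stationarity. Their biactive set consists of contact times that are followed by an interval of rest, so the Cantor sets above are not part of it; see Remark \ref{rem:bc}. Harder and Wachsmuth \cite[Sec.~5.4]{hw} exhibit a minimizer of a complementarity constrained problem in Lebesgue spaces that is not strongly stationary. In their example the multipliers are not unique. The effect of multiplier signs on second-order conditions is studied for the obstacle problem in \cite{cw}. We are not aware of an earlier smoothness threshold for \eqref{eq:formal}.

Section \ref{sec:S} recalls the representation of the state as a running maximum and states the optimality system. In section \ref{sec:pos} we prove M-stationarity and, under \eqref{eq:div}, strong stationarity (Theorem \ref{thm:pos}). Section \ref{sec:neg} contains the counterexample (Theorem \ref{thm:neg}) and the resulting equivalence (Corollary \ref{cor:iff}). In section \ref{sec:comp} we compare \eqref{eq:formal} with B-stationarity and show that the threshold is caused by the history operator.

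\subsection*{Notation}
Function spaces are taken over $(0,T)$ unless stated otherwise. As in \cite{betz}, we write $H_0^1:=\{v\in H^1:v(0)=0\}$, with $(\ell,v)_{H^1}=\int_0^T(\dot\ell\dot v+\ell v)\,dt$. We put $Iv(t):=\int_0^tv\,ds$ and $a^+:=\max\{a,0\}$. The Lebesgue measure of a set $A$ is $|A|$. For a finite signed measure $\lambda$, the Lebesgue decomposition is $\lambda=\lambda_a\,dt+\lambda_s$. By ``$\lambda\ge0$ on $A$'' we mean that $\lambda$ is nonnegative on all Borel subsets of $A$.

A \emph{modulus} is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is nondecreasing and subadditive, and $\Lambda(h):=\omega(h)/h$ is nonincreasing. The integrand in \eqref{eq:div} equals $h^{-1}\Lambda(h)^{-1/2}$. Hence, for each $b>1$,
\begin{equation}\label{eq:series}
\eqref{eq:div}\quad\Longleftrightarrow\quad\sum_{k\ge0}\Lambda(b^{-k})^{-1/2}=\infty .
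\end{equation}
We write $\kappa\in C^{1,\omega}$ if $\kappa'$ is bounded and $|\kappa'(x)-\kappa'(x')|\le C\omega(|x-x'|)$ on $\R$ for some $C$. Formulas such as $\omega(h)=h\log^p(1/h)$, $p\ge0$, refer to small $h$.

\section{The control-to-state map and the optimality system}\label{sec:S}
The following hypotheses are in force in the whole paper.

\begin{assumption}\label{ass}
The function $\kappa:\R\to[0,\infty)$ is of class $C^1$ and $L_\kappa:=\sup|\kappa'|<\infty$. The functional $j:L^2\to\R$ is continuously Fr\'echet differentiable.
\end{assumption}

For $w\in C[0,T]$ let $Mw(t):=\max_{0\le s\le t}w(s)^+$. The next lemma rests on the classical formula of Skorokhod \cite{sk}. We include the proof because our assumptions on $\kappa$ are weaker than those of \cite{betz}.

\begin{lemma}[Running maximum]\label{lem:S}
For each $\ell\in H_0^1$, the system \eqref{eq:compl} has a unique solution $q=S(\ell)\in H_0^1$. With $w:=\ell-\kappa(\HH(q))$, it satisfies
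\begin{equation}\label{eq:max}
\alpha q=Mw,\qquad0\le\alpha\dot q\le|\dot w|\quad\text{a.e.}
\end{equation}
With $C_S:=\alpha^{-1}e^{L_\kappa T/\alpha}$, we have for all $v\in H_0^1$
\begin{equation}\label{eq:stab}
\|S(\ell+v)-S(\ell)\|_\infty\le C_S\|M(w+v)-Mw\|_\infty\le C_S\|v\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $w\in H^1$ with $w(0)\le0$, and put $r=Mw$. Then $0\le r(t)-r(s)\le\int_s^t|\dot w|$ for $s<t$, and $r$ is locally constant where $w<r$. So $r\in H_0^1$ satisfies $\dot r\ge0$, $w\le r$ and $\dot r(w-r)=0$. Two functions $r_1,r_2\in H_0^1$ with these three properties coincide, because
\[
\tfrac12\tfrac{d}{dt}(r_1-r_2)^2=\dot r_1(w-r_2)+\dot r_2(w-r_1)\le0 .
\]
Hence \eqref{eq:compl} is equivalent to $\alpha q=M(\ell-\kappa(\HH(q)))$.

We have $|Mw_1-Mw_2|(t)\le\max_{[0,t]}|w_1-w_2|$. The contraction principle, with an exponentially weighted norm, therefore gives a unique continuous solution. It belongs to $H_0^1$ by the first part of the proof. Finally, $u=S(\ell+v)-S(\ell)$ satisfies
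\[
\alpha|u(t)|\le\|M(w+v)-Mw\|_\infty+L_\kappa\int_0^t|u|\,ds,
\]
and Gronwall's lemma yields \eqref{eq:stab}.
\end{proof}

We abbreviate
\[
F(q):=j(q)+\tfrac12|q(T)-q_d|^2,\qquad\JJ(\ell):=F(S(\ell))+\tfrac12\|\ell\|_{H^1}^2 .
\]
The functional $F$ is continuously differentiable, hence locally Lipschitz, on $C[0,T]$. Local optimality always refers to $\JJ$ and the $H^1$ norm. To a control $\bl$ we associate
\[
\bq=S(\bl),\qquad\by=\HH(\bq),\qquad\bw=\bl-\kappa(\by),\qquad\bz=\bw-\alpha\bq,
\]
and the biactive set
\[
B:=\{t\in(0,T):\ \bz(t)=0,\ \bq\text{ is differentiable at }t,\ \dot{\bq}(t)=0\}.
\]

\begin{definition}[Strong stationarity]\label{def:ss}
A control $\bl\in H_0^1$ is \emph{strongly stationary} if there are a finite signed measure $\lambda$ on $(0,T]$ and a function $\xi\in L^\infty$ such that
\begin{subequations}\label{eq:os}
\begin{gather}
\int_0^T\xi\dot v\,dt+\int\big(\alpha v+\kappa'(\by)Iv\big)\,d\lambda=F'(\bq)v\qquad\forall\,v\in H_0^1,\label{eq:adj}\\
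\int v\,d\lambda+(\bl,v)_{H^1}=0\qquad\forall\,v\in H_0^1,\label{eq:grad}\\
\xi\,\dot{\bq}=0\ \text{ a.e.},\qquad|\lambda|(\{\bz<0\})=0,\qquad\xi\ge0\ \text{ a.e. on }B,\label{eq:slack}
\end{gather}
\end{subequations}
and
\begin{equation}\label{eq:sign}
\lambda\ge0\quad\text{on }B .
\end{equation}
\end{definition}

Equation \eqref{eq:grad} determines $\lambda$, and then \eqref{eq:adj} determines $\xi$. In particular, under the assumptions of \cite[Thm.~3.8]{betz}, they are the multiplier and the adjoint state found there. If $\lambda$ is a function, Definition \ref{def:ss} is exactly the formal system of \cite[Sec.~4]{betz}.

\section{Optimality conditions}\label{sec:pos}
In this section $\bl$ is a local minimizer of \eqref{P}. All conditions except \eqref{eq:sign} hold without further assumptions.

\begin{lemma}[Multiplier and adjoint state]\label{lem:mult}
There are a finite signed measure $\lambda$ on $(0,T]$ and a function $\xi$ of bounded variation that satisfy \eqref{eq:os}. Moreover, $\dot{\bl}$ has a representative of bounded variation.
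\end{lemma}

\begin{proof}
For all $v\in H_0^1$ of sufficiently small norm, local optimality gives
\begin{equation}\label{eq:basic}
-(\bl,v)_{H^1}\le F(S(\bl+v))-F(\bq)+\tfrac12\|v\|_{H^1}^2 .
\end{equation}
We insert $\pm\tau v$, use \eqref{eq:stab} and let $\tau\searrow0$. This shows $|(\bl,v)_{H^1}|\le C\|v\|_\infty$ on $H_0^1$. The Riesz theorem provides a measure $\lambda$ with \eqref{eq:grad}, so the left side of \eqref{eq:basic} is $\int v\,d\lambda$. By Fubini's theorem,
\begin{equation}\label{eq:ldot}
\dot{\bl}(t)=-\lambda((t,T])-\int_t^T\bl\,ds\quad\text{a.e.},
\end{equation}
and \eqref{eq:adj} holds for
\begin{equation}\label{eq:xi}
\xi(t):=\bq(T)-q_d-\alpha\lambda((t,T])+\int_t^T\Big(j'(\bq)(s)-\int_{(s,T]}\kappa'(\by)\,d\lambda\Big)\,ds .
\end{equation}
Both right-hand sides have bounded variation.

Let $v\in H_0^1$ have compact support in $\{\bz<0\}\cap(0,T]$. For small $|\tau|$, \eqref{eq:compl} shows that $S(\bl+\tau v)=\bq$. Then \eqref{eq:basic} gives $\int v\,d\lambda=0$. Thus $|\lambda|(\{\bz<0\})=0$.

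Next, let $\varphi\in L^2$ satisfy $\varphi\ge-\dot{\bq}$ and $\varphi\bz=0$ a.e., and put $u=I\varphi$. By \eqref{eq:compl}, we have $\bq+\tau u=S(\ell_\tau)$ for $0<\tau<1$, where
\[
\ell_\tau:=\bl+\tau\alpha u+\kappa(\by+\tau Iu)-\kappa(\by)\in H_0^1 .
\]
The quotient $(\ell_\tau-\bl)/\tau$ converges uniformly to $v_*:=\alpha u+\kappa'(\by)Iu$. For each $v\in H_0^1$, \eqref{eq:stab} therefore implies
\[
\|S(\bl+\tau v)-\bq-\tau u\|_\infty\le C_S\tau\|v-v_*\|_\infty+o(\tau).
\]
Together with \eqref{eq:basic}, this gives $\int v\,d\lambda\le F'(\bq)u+C\|v-v_*\|_\infty$, with $C$ independent of $v$. We let $v\to v_*$ uniformly and test \eqref{eq:adj} with $u$ to obtain $\int_0^T\xi\varphi\,dt\ge0$. The choices $\varphi=-\sgn(\xi)\dot{\bq}$ and $\varphi=\chi_{\{\bz=0,\,\xi<0\}}$ yield the two conditions on $\xi$ in \eqref{eq:slack}.
\end{proof}

Information on the sign of $\lambda$ comes from lowering the load. It is important that the next estimate contains a maximum over the intervals and not a sum.

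\begin{lemma}[Unloading]\label{lem:unload}
There are $C,\varrho>0$ with the following property. Let $(a_k,b_k)\subset(0,T)$, $k=1,\dots,N$, be disjoint intervals, listed from left to right, with $\bz(a_k)=0$ for $k\ge2$. Let $v\in H_0^1$ vanish outside their union, and suppose that $v\le0$ and $\|v\|_{H^1}\le\varrho$. Then
\[
\int v\,d\lambda\le\tfrac12\|v\|_{H^1}^2+C\max_k\big(\bq(b_k)-\bq(a_k)\big).
\]
\end{lemma}

\begin{proof}
Put $D:=\alpha\max_k(\bq(b_k)-\bq(a_k))$. We have $M(\bw+v)\le M\bw$, with equality at each $a_k$. For $k=1$ this holds because $v=0$ on $[0,a_1]$. For $k\ge2$ it holds because $(\bw+v)(a_k)=\bw(a_k)=M\bw(a_k)$.

Let $s\le t$. If $s\in(a_k,b_k)$, then
\[
\bw(s)\le\alpha\bq(b_k)\le M\bw(a_k)+D\le M(\bw+v)(t)+D .
\]
If $s$ lies in none of the intervals, then $\bw(s)=(\bw+v)(s)\le M(\bw+v)(t)$. Hence $\|M(\bw+v)-M\bw\|_\infty\le D$, and the claim follows from \eqref{eq:stab} and \eqref{eq:basic}.
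\end{proof}

Let $U$ be the open set of all $t\in(0,T)$ near which $\bq$ is constant.

\begin{proposition}[M-stationarity]\label{prop:M}
We have $\lambda\ge0$ on $U$, $\xi=0$ a.e. outside $U$, and $\lambda_s\ge0$ on $B$. In particular, almost everywhere in $(0,T)$,
\[
\xi\lambda_a=0\qquad\text{or}\qquad\xi\ge0,\ \lambda_a\ge0 .
\]
\end{proposition}

\begin{proof}
Let $v\le0$ be supported in one component of $U$. Lemma \ref{lem:unload}, applied to $\tau v$ with $\tau\searrow0$, gives $\int v\,d\lambda\le0$. So $\lambda\ge0$ on $U$.

Every neighborhood of a point $t\in(0,T)\setminus U$ meets $\{\dot{\bq}>0\}$ in a set of positive measure. By \eqref{eq:slack}, $\xi(t)=0$ if $\xi$ is continuous at $t$. Thus, up to a countable set, $(0,T)\setminus U$ is contained in the set $Z$ of continuity points of $\xi$ at which $\xi$ vanishes. The derivative measure of a function of bounded variation does not charge such a level set, that is, $|D\xi|(Z)=0$; see \cite[Prop.~3.92(c)]{afp}. By \eqref{eq:xi}, the singular part of $D\xi$ on $(0,T)$ is $\alpha\lambda_s$. Hence $|\lambda_s|(Z)=0$.

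It remains to show that $\lambda(\{t\})\ge0$ for $t\in B$. We apply Lemma \ref{lem:unload} to $v(s)=-\tau(h-|s-t|)^+$ with $\tau>0$. Since $\bq(t+h)-\bq(t-h)=o(h)$, dividing by $h$ and letting $h\searrow0$ gives $-\tau\lambda(\{t\})\le\tau^2$. Now let $\tau\searrow0$. The final assertion follows from the first two and \eqref{eq:slack}.
\end{proof}

Only the sign of $\lambda_a$ on $B\setminus U$ is still undecided. This is where \eqref{eq:div} enters. The first step of the next proof adapts the dyadic argument behind Stechkin's inequality for tails of monotone sequences; see \cite{devore}. Sums over the gaps of a compact set are also a familiar tool in the study of critical values \cite{bn}.

\begin{lemma}[Gap lemma]\label{lem:gap}
Let the modulus $\omega$ satisfy \eqref{eq:div}, let $E\subset\R$ be compact with $|E|>0$, and let $\eta>0$. Then there are $N\in\N$ with $h:=|E|/(4N)\le\eta$ and points $a_1,\dots,a_N\in E$ such that the intervals $(a_k,a_k+h)$ are disjoint subsets of $[\min E,\max E]$ and
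\[
\int_{a_k}^{a_k+h}\omega(\dist(s,E))\,ds\le\eta h^2,\qquad k=1,\dots,N .
\]
\end{lemma}

\begin{proof}
The gaps of $E$ are the components of $[\min E,\max E]\setminus E$. Let $d_1\ge d_2\ge\dots$ be their lengths, followed by zeros if there are only finitely many. Put $\Sigma_N:=\sum_{i>N}d_i\,\omega(d_i)$. We first show that
\begin{equation}\label{eq:liminf}
\liminf_{N\to\infty}N\Sigma_N=0 .
\end{equation}
By Cauchy's condensation test, the numbers $s_m:=2^md_{2^m}+2^{-m}$ are summable. Let $k$ be so large that $\sum_{m\ge k}s_m\le1$. Grouping the terms dyadically gives
\[
\Sigma_{2^k}\le\sum_{m\ge k}s_m\,\omega(2^{-m}s_m).
\]
For $k\le m\le2k$ we have $2^{-m}s_m\ge16^{-k}$, and so $\omega(2^{-m}s_m)\le\Lambda(16^{-k})2^{-m}s_m$. For $m>2k$ we have $\omega(2^{-m}s_m)\le\omega(4^{-k})\le\Lambda(16^{-k})4^{-k}$. Therefore
\[
2^k\Sigma_{2^k}\le\Lambda(16^{-k})\Big(\sum_{m\ge k}2^{k-m}s_m^2+2^{-k}\Big)\le\Lambda(16^{-k})\,\beta_k^2,
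\qquad\beta_k:=\sum_{m\ge k}2^{(k-m)/2}s_m+2^{-k/2}.
\]
The sequence $\beta_k$ is summable, while $\Lambda(16^{-k})^{-1/2}$ is not, by \eqref{eq:series}. Hence $\liminf_k\Lambda(16^{-k})\beta_k^2=0$, which proves \eqref{eq:liminf}.

Now fix $N$ and put $h=|E|/(4N)$. Delete the $N$ longest gaps from $[\min E,\max E]$, or all gaps if there are fewer. At most $N+1$ compact intervals remain. Their endpoints lie in $E$, and the integral of $\omega(\dist(\cdot,E))$ over their union is at most $\Sigma_N$.

In each remaining interval $[a,b]$, start with $t=a$. As long as $t+h\le b$, select $(t,t+h)$ and replace $t$ by $\min(E\cap[t+h,b])$. The part of $E\cap[a,b]$ that is not covered has measure at most $h$. In total, the selected intervals cover a part of $E$ of measure at least $|E|-(N+1)h\ge2Nh$. So there are at least $2N$ of them. On each of the $N$ selected intervals with the smallest integrals, the integral is at most
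\[
\Sigma_N/N=16\,|E|^{-2}\,(N\Sigma_N)\,h^2 .
\]
By \eqref{eq:liminf}, this is at most $\eta h^2$ for arbitrarily large $N$.
\end{proof}

\begin{theorem}[Strong stationarity]\label{thm:pos}
Let Assumption \ref{ass} hold, and let $\omega$ be a modulus satisfying \eqref{eq:div}. Suppose that
\begin{equation}\label{eq:ptw}
\limsup_{x'\to x}\frac{|\kappa'(x')-\kappa'(x)|}{\omega(|x'-x|)}<\infty\qquad\text{for almost all }x\in\R,
\end{equation}
as is the case for $\kappa\in C^{1,\omega}$. Then every local minimizer of \eqref{P} is strongly stationary.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:mult} and Proposition \ref{prop:M}, it suffices to show that $A:=\{t\in B:\lambda_a(t)<0\}$ is a null set. Assume that $|A|>0$.

We take the representative \eqref{eq:ldot} of $\dot{\bl}$ and put $W:=\dot{\bl}-\kappa'(\by)\bq$. This is a bounded representative of $\dot{\bw}$. By \eqref{eq:max}, $\bq$ is Lipschitz continuous. Define the tent functions
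\[
\psi_{t,h}(s):=\big(\min\{s-t,\ t+h-s\}\big)^+ .
\]
Almost every $t\in A$ has the following three properties.
\begin{enumerate}
\item[(i)] $W(t)=0$. Indeed, $\bw=\bz+\alpha\bq$, and $\dot{\bz}=0$ a.e. on $\{\bz=0\}$.
\item[(ii)] The function $\dot{\bl}$ is differentiable at $t$, and $h^{-2}\int\psi_{t,h}\,d\lambda\to\lambda_a(t)/4<0$ as $h\searrow0$. Both statements follow from Lebesgue's differentiation theorems.
\item[(iii)] The upper limit in \eqref{eq:ptw} is finite at $x=\by(t)$. To see this, note that $\{\bq=0\}$ is an interval whose interior lies in $U$, so it meets $A$ in a null set. On its complement, $\by$ is of class $C^1$ with positive derivative, so preimages of null sets are null.
\end{enumerate}
For such a $t$ and all $s\in[0,T]$ we obtain
\[
|W(s)|=|W(s)-W(t)|\le C_t\big(|s-t|+\omega(\|\bq\|_\infty|s-t|)\big)\le C_t'\,\omega(|s-t|),
\]
where the last step uses the concavity of $\omega$.

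For $m\in\N$, let $E_m$ be the set of all $t\in[1/m,T-1/m]$ such that $\bz(t)=0$ and
\begin{equation}\label{eq:Em}
|W(s)|\le m\,\omega(|s-t|)\quad\forall\,s\in[0,T],\qquad
\int\psi_{t,h}\,d\lambda\le-\frac{h^2}{m}\quad\forall\,h\in(0,1/m].
\end{equation}
These conditions are closed in $t$, so $E_m$ is compact. The sets $E_m$ cover almost all of $A$. We fix $m$ such that $E:=E_m$ has positive measure. By \eqref{eq:max} and \eqref{eq:Em}, $\alpha\dot{\bq}\le m\,\omega(\dist(\cdot,E))$ a.e.

Let $0<\eta\le1/m$, and take $N$, $h$ and $a_k$ from Lemma \ref{lem:gap}. Then $\bq(a_k+h)-\bq(a_k)\le m\eta h^2/\alpha$ for all $k$. The variation
\[
v:=-\frac h{2m}\sum_{k=1}^N\psi_{a_k,h}
\]
satisfies
\[
\int v\,d\lambda\ge\frac{Nh^3}{2m^2},\qquad
\frac12\|v\|_{H^1}^2\le\|\dot v\|_{L^2}^2=\frac{Nh^3}{4m^2}=\frac{|E|h^2}{16m^2}.
\]
For small $\eta$, Lemma \ref{lem:unload} applies and gives
\[
\frac{|E|h^2}{16m^2}\le\frac{Cm}{\alpha}\,\eta h^2 .
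\]
Since $C$, $m$ and $E$ do not depend on $\eta$, this is a contradiction.
\end{proof}

\begin{remark}\label{rem:betz}
If $\kappa'$ is differentiable almost everywhere, then \eqref{eq:ptw} holds with $\omega(h)=h$. This covers the standing assumption $\kappa'\in W^{1,2}(\R)$ of \cite{betz}. For the $\R^n$-valued problem considered there, freezing all components of a local minimizer but one gives a problem of the form \eqref{P}. Its optimality system is the corresponding component of the full system. Hence \eqref{eq:formal} holds componentwise in the setting of \cite{betz}, with no affinity assumption and no condition on $\bq(T)-q_d$.
\end{remark}

\section{A minimizer that is not strongly stationary}\label{sec:neg}
We now show that \eqref{eq:div} cannot be relaxed. Let $\alpha,T>0$ and $\delta\in(0,T)$ be arbitrary. After a translation of $\kappa$ we may assume that $y_0=0$. We fix the load and the multiplier first and choose $\kappa$ last.

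Put $t_k:=k\delta/8$ for $k=1,\dots,4$. Let $\bl\in C^\infty[0,T]$ be nondecreasing, equal to $\sinh t$ on $[0,t_3]$, and equal to a constant $\ell_*>0$ on $[t_4,T]$. Since $\dot{\bl}(T)=0$, equation \eqref{eq:grad} holds for the smooth function
\begin{equation}\label{eq:lam}
\lambda:=\ddot{\bl}-\bl,\qquad\text{which satisfies}\qquad\lambda=0\ \text{ on }[0,t_3],\qquad\lambda=-\ell_*\ \text{ on }[t_4,T].
\end{equation}
We also fix
\[
\kappa_0:=\sinh t_1,\qquad c_0:=\frac{\sinh t_2-\sinh t_1}{2\alpha},\qquad\text{and an integer }Y\ge1+\frac{\ell_*T}\alpha .
\]

\begin{assumption}\label{ass:k}
In addition to Assumption \ref{ass}, $\kappa$ is nonincreasing on $\R$ and strictly decreasing on $[0,Y]$. Moreover, $\kappa(0)=\kappa_0$, $L_\kappa\le1$ and $|\{\kappa'\ne0\}|\le c_0\delta$.
\end{assumption}

Let $\kappa$ be such a function. Then $\bw=\bl-\kappa(\by)$ is nondecreasing and $\bl-\kappa_0\le\bw\le\ell_*$. By \eqref{eq:max}, $\alpha\bq=\bw^+$. Consequently,
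\begin{equation}\label{eq:ref}
\bz=0\ \text{ on }[t_1,T],\qquad\bq\ge2c_0\ \text{ on }[t_2,T],\qquad0\le\by\le Y-1 .
\end{equation}
Since $\bq>0$ on $(t_1,T]$, the function $\by$ is strictly increasing on $[t_1,T]$, and hence so is $\bq$. On $(t_4,T)$ we have $\alpha\dot{\bq}=-\kappa'(\by)\bq$ and $\dot{\by}\ge2c_0$. The subset of $(t_4,T)$ where $\dot{\bq}\ne0$ therefore has measure at most $\delta/2$, so that
\begin{equation}\label{eq:B}
|B\cap(t_4,T)|\ge T-\delta .
\end{equation}

For $\gamma\ge0$ we choose the objective
\begin{equation}\label{eq:j}
\begin{gathered}
q_d:=\bq(T),\qquad j_\gamma(q):=\int_0^Tgq\,dt+\frac\gamma2\|q-\bq\|_{L^2}^2,\\
g(t):=\alpha\lambda(t)+\int_t^T\kappa'(\by)\lambda\,ds,
\end{gathered}
\end{equation}
and write $\JJ_\gamma$ for the reduced functional. Then \eqref{eq:os} holds with $\xi=0$ and $\lambda$ from \eqref{eq:lam}. By \eqref{eq:lam} and \eqref{eq:B}, the sign condition \eqref{eq:sign} is violated. The task is to choose $\kappa$ so that $\bl$ is optimal.

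For $v\in H_0^1$, we denote by $q$, $y=\HH(q)$ and $z$ the quantities that belong to the control $\bl+v$, and we put $u:=q-\bq$. Although $\kappa$ is only of class $C^1$, its Taylor remainder contributes only a quadratic term to the objective. The reason is that the history variable moves with positive speed on the support of $\lambda$.

\begin{lemma}[Expansion of the objective]\label{lem:exp}
There is $C_1>0$, independent of $\kappa$ and $\gamma$, such that under Assumption \ref{ass:k}, for all $v\in H_0^1$,
\begin{equation}\label{eq:exp}
\JJ_\gamma(\bl+v)-\JJ_\gamma(\bl)=\frac12\|v\|_{H^1}^2+\frac\gamma2\|u\|_{L^2}^2+\frac12u(T)^2-\int_{t_3}^T\lambda z\,dt-Q(v),
\end{equation}
where $|Q(v)|\le C_1L_\kappa\|v\|_{H^1}^2$.
\end{lemma}

\begin{proof}
Put $e:=Iu=y-\by$. We have
\[
(\bl,v)_{H^1}=-\int_0^T\lambda v\,dt,\qquad\int_0^Tgu\,dt=\int_0^T\lambda\big(\alpha u+\kappa'(\by)e\big)\,dt,
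\]
and $v=\alpha u+z-\bz+\kappa(y)-\kappa(\by)$. Since $\lambda\bz=0$, this gives \eqref{eq:exp} with
\[
Q(v)=\int_{t_3}^T\lambda\big(\kappa(y)-\kappa(\by)-\kappa'(\by)e\big)\,dt .
\]
To estimate this integral, we keep $q$ and $\bq$ fixed. Mollification does not increase $L_\kappa$, so we may assume that the function $\kappa$ in the integrand is smooth.

For $0\le\theta<1$ let $y_\theta:=\by+\theta e$. On $[t_3,T]$, the derivative $\dot y_\theta=(1-\theta)\bq+\theta q$ is nondecreasing and at least $2c_0(1-\theta)$. Hence $\mu_\theta:=(1-\theta)/\dot y_\theta$ is absolutely continuous and nonincreasing there, with values in $(0,1/(2c_0)]$. Taylor's formula yields
\[
Q(v)=\int_0^1\!\int_{t_3}^T(1-\theta)\lambda e^2\kappa''(y_\theta)\,dt\,d\theta
=\int_0^1\!\int_{t_3}^Tf_\theta\,\frac d{dt}\kappa'(y_\theta)\,dt\,d\theta,\qquad f_\theta:=\lambda\mu_\theta e^2 .
\]
We have $f_\theta(t_3)=0$. Integration by parts therefore bounds the absolute value of the inner integral by
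\[
2L_\kappa\int_{t_3}^T|\dot f_\theta|\,dt\le\frac{L_\kappa}{c_0}\big(\|\dot\lambda\|_{L^1}+3\|\lambda\|_\infty\big)\|u\|_{L^1}^2 .
\]
Here we used $\|e\|_\infty\le\|\dot e\|_{L^1}=\|u\|_{L^1}$ and $\int_{t_3}^T|\dot\mu_\theta|\,dt\le1/(2c_0)$. By \eqref{eq:stab} and $L_\kappa\le1$, we have $\|u\|_{L^1}\le C\|v\|_{H^1}$ with $C$ depending only on $\alpha$ and $T$. This proves the bound.
\end{proof}

The term $-\int\lambda z\,dt$ in \eqref{eq:exp} is the gain from unloading. We control it by means of
\[
\Gamma(r):=\inf\Big\{\frac{\kappa(x)-\kappa(x+h)}{h^2}:\ 0<h\le r,\ 0\le x\le Y-h\Big\}.
\]

\begin{lemma}[Depth of unloading]\label{lem:z}
Let Assumption \ref{ass:k} hold and let $0<r\le t_3-t_1$. There is $\sigma>0$ such that every $v\in H_0^1$ with $\|u\|_{L^2}\le\sigma$ satisfies
\begin{equation}\label{eq:z}
\max_{[t_3,T]}|z|\le\sqrt r\,\|\dot v\|_{L^2},\qquad
c_0^2\,\Gamma(c_0r)\int_{t_3}^T|z|\,dt\le\|\dot v\|_{L^2}^2 .
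\end{equation}
\end{lemma}

\begin{proof}
Since $\bq$ is strictly increasing on $[t_1,T]$, the continuous function $t\mapsto\min_{b\in\R}\|\bq-b\|_{L^2(t-r,t)}$ has a positive minimum on $[t_3,T]$. Let $\sigma$ be smaller than this minimum, than $c_0\sqrt{t_3-t_2}$, and than $T^{-1/2}$. Suppose that $\|u\|_{L^2}\le\sigma$. Then $q$ is not constant on any interval $[t-r,t]$ with $t\in[t_3,T]$. Since $q$ is nondecreasing, \eqref{eq:ref} also gives $q(t_3)\ge c_0$ and $0\le y\le Y$.

Let $t\in[t_3,T]$ with $z(t)<0$. By \eqref{eq:compl}, $z$ has a zero in $(t-r,t)$. Let $s$ be the largest one. Then $q$ is constant on $[s,t]$, with value at least $c_0$, and so $y(t)\ge y(s)+c_0(t-s)$. Using the monotonicity of $\bl$ and $\kappa$, we obtain
\begin{align*}
|z(t)|=z(s)-z(t)&\le v(s)-v(t)-\big(\kappa(y(s))-\kappa(y(t))\big)\\
&\le\int_s^t|\dot v|-c_0^2\,\Gamma(c_0r)(t-s)^2 .
\end{align*}
As $\Gamma\ge0$, the first estimate follows. For the second, let
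\[
V(t):=\sup_{0\le s<t}\frac1{t-s}\int_s^t|\dot v| .
\]
Then $|z(t)|\le(t-s)V(t)-c_0^2\Gamma(c_0r)(t-s)^2$. Maximizing over $t-s$ gives $4c_0^2\Gamma(c_0r)|z(t)|\le V(t)^2$. We conclude with the one-sided maximal inequality $\|V\|_{L^2}\le2\|\dot v\|_{L^2}$ of Hardy and Littlewood \cite{hl}.
\end{proof}

We thus need a function $\kappa$ whose derivative vanishes on most of $[0,Y]$, but which drops by much more than $h^2$ on every short subinterval of length $h$.

\begin{lemma}[The degradation function]\label{lem:kappa}
Let $\omega$ be a modulus that violates \eqref{eq:div}, and let $L\in(0,1]$. There is a positive function $\kappa$ satisfying Assumption \ref{ass:k}, with $\kappa'$ supported in $[0,Y]$, such that
\[
L_\kappa\le L,\qquad|\kappa'(x)-\kappa'(x')|\le\omega(|x-x'|)\quad\forall\,x,x'\in\R,\qquad\lim_{r\searrow0}\Gamma(r)=\infty .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:series}, the sequence $\Lambda(2^{-k})^{-1/2}$ is summable. So there is a summable sequence $\theta_k>0$ with $\theta_k^2\Lambda(2^{-k})\to\infty$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\le c_0\delta$, $\omega(\varepsilon)\le L$ and $\varepsilon\,\omega(\varepsilon)<\kappa_0$. Then choose $k_0\in\N$ with $Y\sum_{k\ge k_0}\theta_k\le\varepsilon$. The open set
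\[
G:=\bigcup_{k\ge k_0}\ \bigcup_{m=0}^{2^kY-1}\big(m2^{-k},(m+\theta_k)2^{-k}\big)
\]
is dense in $(0,Y)$, and $|G|\le\varepsilon$. We define
\[
\rho(x):=\omega\big(\dist(x,\R\setminus G)\big),\qquad\kappa(x):=\kappa_0-\int_0^x\rho\,ds .
\]
Then $\{\rho>0\}=G$ and $\rho\le\omega(\varepsilon)$. Hence $\kappa$ is positive, satisfies Assumption \ref{ass:k}, and has $L_\kappa\le L$. Since $\omega$ is nondecreasing and subadditive, $\rho$ has modulus of continuity $\omega$.

Let $[x,x+h]\subset[0,Y]$ with $2^{1-k}\le h<2^{2-k}$ and $k\ge k_0$. This interval contains a dyadic interval of length $2^{-k}$, and thus a subinterval of $G$ of length $d=\theta_k2^{-k}$. On the middle half of the latter we have $\rho\ge\omega(d/4)$. Therefore
\[
\kappa(x)-\kappa(x+h)\ge\frac d2\,\omega\Big(\frac d4\Big)=\frac{d^2}8\Lambda\Big(\frac d4\Big)\ge\frac{\theta_k^2\Lambda(2^{-k})}{128}\,h^2 .
\]
This shows that $\Gamma(r)\to\infty$ as $r\searrow0$.
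\end{proof}

\begin{theorem}[Failure of strong stationarity]\label{thm:neg}
Let $\omega$ be a modulus with $\int_0^1(h\,\omega(h))^{-1/2}\,dh<\infty$. Let $\alpha,T>0$, $y_0\in\R$ and $\delta\in(0,T)$. Then there are a positive nonincreasing $\kappa\in C^{1,\omega}$, a number $q_d>0$, a functional $j(q)=\frac\gamma2\|q-q_*\|_{L^2}^2$ with $\gamma>0$ and Lipschitz continuous $q_*$, and a control $\bl\in C^\infty[0,T]\cap H_0^1$ with the following properties.
\begin{enumerate}
\item The control $\bl$ is the unique global minimizer of \eqref{P}. More precisely,
\begin{equation}\label{eq:growth}
\JJ(\bl+v)\ge\JJ(\bl)+\tfrac14\|v\|_{H^1}^2\qquad\forall\,v\in H_0^1 .
\end{equation}
\item Its multiplier $\lambda$ belongs to $C^\infty[0,T]$ and equals a negative constant on a subset of $B$ of measure at least $T-\delta$. In particular, $\bl$ is not strongly stationary.
\end{enumerate}
There is also a linear functional $j$ for which the second assertion holds and \eqref{eq:growth} holds for all $v$ of sufficiently small norm.
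\end{theorem}

\begin{proof}
We take $\kappa$ from Lemma \ref{lem:kappa} with $L=\min\{1,1/(8C_1)\}$, and $q_d$ and $j_\gamma$ from \eqref{eq:j}. The functional $j_0$ is linear. For $\gamma>0$, $j_\gamma$ differs by a constant from $\frac\gamma2\|q-q_*\|_{L^2}^2$ with $q_*=\bq-g/\gamma$. The second assertion follows from \eqref{eq:lam} and \eqref{eq:B}.

By Lemma \ref{lem:exp},
\begin{equation}\label{eq:low}
\JJ_\gamma(\bl+v)-\JJ_\gamma(\bl)\ge\frac38\|v\|_{H^1}^2+\frac\gamma2\|u\|_{L^2}^2-\int_{t_3}^T|\lambda z|\,dt\qquad\forall\,v\in H_0^1 .
\end{equation}
Choose $r\in(0,t_3-t_1]$ so small that $c_0^2\Gamma(c_0r)\ge8\|\lambda\|_\infty$, and let $\sigma$ be given by Lemma \ref{lem:z}. Neither number depends on $\gamma$.

If $\|u\|_{L^2}\le\sigma$, the integral in \eqref{eq:low} is at most $\frac18\|v\|_{H^1}^2$, by \eqref{eq:z}. So the inequality in \eqref{eq:growth} holds for every $\gamma\ge0$. By \eqref{eq:stab}, this case includes all $v$ of small norm, which proves the statement on linear $j$.

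Now let $\|u\|_{L^2}>\sigma$. On $[t_3,T]$ we have $z=v-\alpha u-\kappa(y)+\kappa(\by)$. Hence \eqref{eq:stab} gives a constant $C_2$, independent of $v$ and $\gamma$, with
\[
\int_{t_3}^T|\lambda z|\,dt\le C_2\|v\|_{H^1}\le\frac18\|v\|_{H^1}^2+2C_2^2\le\frac18\|v\|_{H^1}^2+\frac{2C_2^2}{\sigma^2}\|u\|_{L^2}^2 .
\]
For $\gamma\ge4C_2^2/\sigma^2$, \eqref{eq:low} again implies the inequality in \eqref{eq:growth}.
\end{proof}

Theorems \ref{thm:pos} and \ref{thm:neg} together give the announced threshold.

\begin{corollary}[Sharp threshold]\label{cor:iff}
Let $\alpha,T>0$, $y_0\in\R$ and a modulus $\omega$ be given. The following statements are equivalent.
\begin{enumerate}
\item For all nonnegative $\kappa\in C^{1,\omega}$, all continuously differentiable $j:L^2\to\R$ and all $q_d\ge0$, every local minimizer of \eqref{P} is strongly stationary.
\item For all positive nonincreasing $\kappa\in C^{1,\omega}$, all $j(q)=\frac\gamma2\|q-q_*\|_{L^2}^2$ with $\gamma>0$ and $q_*\in L^2$, and all $q_d\ge0$, every global minimizer of \eqref{P} is strongly stationary.
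\item The modulus $\omega$ satisfies \eqref{eq:div}.
\end{enumerate}
For $\omega(h)=h\log^p(1/h)$, they hold if and only if $p\le2$.
\end{corollary}

\section{Comparison with the first-order optimality conditions}\label{sec:comp}
A control is B-stationary if all directional derivatives of the reduced objective are nonnegative there. For the viscous model, this is equivalent to strong stationarity \cite[Lem.~3.4, Rem.~3.5]{betz}. For the pointwise system of the rate independent problem the equivalence fails, even under all the smoothness assumptions of \cite[Thm.~3.8]{betz}.

\begin{proposition}[A critical point that is not strongly stationary]\label{prop:crit}
There are a positive nonincreasing $\kappa$ with $\kappa'\in C_c^\infty(\R)$, a linear functional $j$, a number $q_d>0$ and a control $\bl\in C^\infty[0,T]\cap H_0^1$ such that $\JJ$ is Fr\'echet differentiable at $\bl$ with $\JJ'(\bl)=0$, but $\bl$ is neither strongly stationary nor locally optimal.
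\end{proposition}

\begin{proof}
We use the setting of section \ref{sec:neg} with $\gamma=0$. Let $G$ be an open dense subset of $(0,Y)$ with $|G|\le c_0\delta$. Choose $\rho\in C_c^\infty(\R)$ with $0\le\rho\le1$, $\{\rho>0\}=G$ and $\int\rho<\kappa_0$. Then $\kappa(x)=\kappa_0-\int_0^x\rho\,ds$ satisfies Assumption \ref{ass:k}. So $\bl$ violates \eqref{eq:sign}, and by Theorem \ref{thm:pos} it is not locally optimal.

Let $r>0$ be small. Lemma \ref{lem:exp}, \eqref{eq:stab} and the first estimate in \eqref{eq:z} give
\[
|\JJ(\bl+v)-\JJ(\bl)|\le C\|v\|_{H^1}^2+\sqrt r\,\|\lambda\|_{L^1}\|v\|_{H^1}
\]
for all $v$ of sufficiently small norm, depending on $r$. Since $r$ is arbitrary, $\JJ'(\bl)=0$.
\end{proof}

\begin{remark}\label{rem:bc}
Proposition \ref{prop:crit} shows that a proof of \eqref{eq:formal} has to use more than B-stationarity. In the proof of Theorem \ref{thm:pos}, the objective decreases only by an amount of order $\|v\|_{H^1}^2$. There is no conflict with the approach of \cite{bc}, where strong stationarity means a system equivalent to B-stationarity. The states in our examples are strictly increasing on $[t_1,T]$, so all times in $[t_1,T)$ would be called strictly active in the terminology of \cite[Def.~4.6]{bc}.
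\end{remark}

\begin{remark}\label{rem:nem}
The threshold is caused by the history operator. Suppose that $\kappa(\HH(q))$ in \eqref{eq:compl} is replaced by $\kappa(q)$ with $L_\kappa<\alpha$, as in \cite[Rem.~3.11]{betz}. Then $\Phi(x):=x+(\kappa(x)-\kappa(0))/\alpha$ is an increasing $C^1$ diffeomorphism. The function $\Phi(q)$ solves \eqref{eq:compl} with the constant toughness $\kappa(0)$, and it has the same $z$ and the same biactive set as $q$. The functional $F\circ\Phi^{-1}$ is of class $C^1$ on $C[0,T]$, and its derivative is the sum of an $L^2$ function and a multiple of the Dirac measure at $T$. These are the only properties of $F$ used in section \ref{sec:pos}. In this model, therefore, the multiplier defined by \eqref{eq:grad} satisfies \eqref{eq:sign} at every local minimizer, without any condition on the modulus of continuity of $\kappa'$.
\end{remark}

\end{document}
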